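# Length-Bounded Elementary Formal Systems with a Slowly Growing Number of Axioms Are Inferable from Positive Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Length-bounded elementary formal systems (EFS's) are shown to remain inferable from positive data when the number of axioms is allowed to grow slowly, and the admissible growth is determined exactly. Fix a finite alphabet and finitely many predicate symbols, at least one of them unary. For a nondecreasing function $f$, consider the length-bounded EFS's that have, for every $m$, at most $f(m)$ axioms with heads of length at most $m$. Shinohara's theorem is the case of constant $f$. Let $\beta^*$ be the inverse of the iterated busy beaver function. For limiting recursive $f$, the models of these EFS's, and likewise their languages, are inferable from positive data if and only if $\beta^*-f$ is unbounded above. This follows from a characterization of inferability for every class of length-bounded EFS's that is closed under lowering these counts. No unbounded recursive $f$ is admissible. Nevertheless we obtain decidable classes of EFS's that extend Shinohara's, are inferable, and have infinite elasticity.

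## 1. Introduction

In inductive inference from positive data, a machine reads an enumeration of an unknown set and has to converge to a description of it. Gold [7] proved this impossible for a class containing all finite sets and an infinite one. Angluin [1] characterized the indexed families for which it is possible, and Wright [22, 14] found a convenient sufficient condition, finite elasticity.

An elementary formal system [21, 3], or EFS, is a logic program whose terms are strings. It is length-bounded if, in every instance of an axiom, the body is not longer than the head. Shinohara [17] proved that, for each constant $n$, the models and the languages of length-bounded EFS's with at most $n$ axioms have finite elasticity, and hence are inferable from positive data. Some restriction on the axioms is needed, by Gold's theorem.

Shinohara's theorem was carried over to monotonic formal systems [18], to max-length-bounded EFS's [13], and to Prolog programs with local variables [10]. Jain and Sharma [8] added the ordinal mind change bound $\omega^n$. Less is known when the number of axioms is not bounded. Sato and Moriyama [16] reduced inferability, for classes of M-finite thickness, to the existence of finite tell-tales. Martin and Sharma [11] reduced it, for certain classes of logic programs, to finding bounds on the numbers of clauses and local variables in the limit. These criteria do not tell how many axioms can be admitted. Shinohara and Arimura [19] admitted any number of axioms of a special form, namely regular patterns whose constant segments have bounded length.

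In this paper we admit all length-bounded axioms, and determine how far the restriction on their number can be relaxed. Let $\nu_\Gamma(m)$ be the number of axioms of $\Gamma$ whose heads have length at most $m$. For example,
$$\Gamma=\{\,p(a)\leftarrow,\quad p(xx)\leftarrow p(x),\quad p(aaaaa)\leftarrow\,\}$$
has heads of lengths 1, 2 and 5, so $\nu_\Gamma(4)=2$. For a nondecreasing function $f$, let $G(f)$ consist of the length-bounded EFS's with $\nu_\Gamma\le f$.

The critical function turns out to be $\beta^*(m)$, the number of times the busy beaver function can be iterated from 0 without exceeding $m$. For limiting recursive $f$, the models and the languages of $G(f)$ are inferable if and only if $\beta^*-f$ is unbounded above. Thus an effective machine succeeds for
$$f(m)=n+\beta^*(m)-\lfloor\log_2(\beta^*(m)+1)\rfloor ,$$
whereas not even a noneffective one succeeds for $f(m)=\max\{0,\beta^*(m)-d\}$, however large the constant $d$ is. The positive result persists if all axioms with the same head length are counted as one.

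These bounds grow extremely slowly, and we prove that they must: among recursive $f$, only the bounded ones are admissible. On the other hand, every unbounded $f$ gives a class of infinite elasticity. So the new classes are not included in any class to which Wright's condition applies.

We begin with models, and characterize inferability for all classes closed under lowering $\nu_\Gamma$ (Theorem 12). We then do the same for languages (Theorem 13). Lastly we derive the threshold for $G(f)$ (Theorem 14) and give decidable examples (Theorem 16).

## 2. Preliminaries

This section collects what we need about EFS's, inductive inference, and the busy beaver function. Numbers are nonnegative integers, and $\#S$ is the cardinality of $S$. A function $t$ is *limiting recursive* if $t(d)=\lim_s t_s(d)$, where $t_s(d)$ is recursive in $s$ and $d$. Equivalently, $t$ is computable with an oracle for the halting problem [20].

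### 2.1 Elementary formal systems

We fix a finite nonempty alphabet $\Sigma$, a countably infinite set $X$ of variables, and a finite set $\Pi$ of predicate symbols. We assume that $\Pi$ contains a unary symbol $p$, and we fix $a\in\Sigma$.

A *term* is an element of $(\Sigma\cup X)^+$. An *atom* is a predicate symbol applied to the appropriate number of terms. Its *length* $|A|$ is the sum of the lengths of these terms, and $o(x,A)$ is the number of occurrences of the variable $x$ in it. An expression without variables is *ground*, and $HB$ is the set of ground atoms. A *substitution* replaces variables by terms, so it never erases a variable.

**DEFINITION** An *EFS* is a finite set of clauses $A\leftarrow B_1,\dots,B_r$ ($r\ge0$), called *axioms*. The atom $A$ is the *head* of the clause. A clause is *length-bounded* if $|A\theta|\ge|B_1\theta|+\dots+|B_r\theta|$ for all substitutions $\theta$. An EFS is length-bounded if all its axioms are.

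**DEFINITION** The *model* $M(\Gamma)$ is the least subset of $HB$ closed under the ground instances of the axioms of $\Gamma$. For unary $p'\in\Pi$, the *language* $L(\Gamma,p')$ is $\{w\in\Sigma^+\mid p'(w)\in M(\Gamma)\}$. For a set $G$ of EFS's, $M(G)$ and $L(G)$ are the classes of nonempty models and nonempty languages of its members.

**LEMMA 1** [3] A clause $A\leftarrow B_1,\dots,B_r$ is length-bounded exactly when $|A|\ge\sum_i|B_i|$ and $o(x,A)\ge\sum_i o(x,B_i)$ for every variable $x$.

From now on all EFS's are length-bounded, and $\Gamma_0,\Gamma_1,\dots$ is an effective enumeration of them. By $\Gamma^{\le m}$ we denote the set of axioms of $\Gamma$ with heads of length at most $m$. For a set $R$ of words or ground atoms, $R^{\le m}$ is the finite set of its elements of length at most $m$. The next lemma restates observations made in [17].

**LEMMA 2**

(a) If $\Delta\subseteq\Gamma$, then $M(\Delta)\subseteq M(\Gamma)$.

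(b) $M(\Gamma)^{\le m}\subseteq M(\Gamma^{\le m})$.

(c) The finite set $M(\Gamma)^{\le m}$ is computable from $\Gamma$ and $m$.

(d) There is a recursive function $h_0$ such that, for all $\Gamma$ and $m$, we have $M(\Gamma^{\le m})=M(\Gamma_j)$ for some $j\le h_0(m)$.

*Proof* Part (a) is immediate. In a derivation tree of a ground atom $A$, no atom is longer than $A$. The head of an axiom is not longer than any of its instances, and (b) follows.

By Lemma 1 every variable of an axiom occurs in its head. So only finitely many ground instances have heads of length at most $m$, and we can compute the closure under them. This gives (c).

For (d), rename the variables of each axiom of $\Gamma^{\le m}$ to lie among $x_1,\dots,x_m$, and delete repeated body atoms. The model is unchanged, and the resulting clauses lie in a finite set of length-bounded clauses computable from $m$. Let $h_0(m)$ bound the least indices of all subsets of this set. □

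### 2.2 Inductive inference from positive data

A *rule* is a subset of $HB$ or of $\Sigma^+$. An *indexed family* is a sequence $R_0,R_1,\dots$ of rules in which membership is decidable uniformly in the index. By Lemma 2(c) the EFS models form an indexed family, and so do the EFS languages. A *positive presentation* of a nonempty rule is an infinite sequence whose range is that rule.

**DEFINITION** A function $IM$ from finite sequences to indices *identifies* $R$ if, on the initial segments of each positive presentation of $R$, its values converge to an index of $R$. A class of rules is *inferable from positive data*, or simply *inferable*, if some recursive $IM$ identifies all its members. It is *inferable in principle* if some $IM$, recursive or not, does so.

Unless another family is specified, a guess is a length-bounded EFS, accompanied by a unary predicate symbol in the case of languages. Our negative results do not depend on this choice.

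**DEFINITION** [22, 14] A class has *infinite elasticity* if there are elements $s_0,s_1,\dots$ and rules $R_1,R_2,\dots$ in the class with $\{s_0,\dots,s_{k-1}\}\subseteq R_k$ and $s_k\notin R_k$ for all $k\ge1$. Otherwise it has *finite elasticity*.

**LEMMA 3** [4] If $IM$ identifies $R$, there is a finite sequence $\sigma$ of elements of $R$ such that $IM(\sigma\sigma')=IM(\sigma)$ for every finite sequence $\sigma'$ of elements of $R$.

Such a $\sigma$ is called a *locking sequence* for $R$. Extending it to a presentation of $R$ shows that $IM(\sigma)$ is an index of $R$. Hence $IM$ identifies no nonempty proper subset of $R$ that contains the elements of $\sigma$.

The following is a form of the known method of characteristic sets [2, 9]. Tell-tales computed in the limit appear in [6].

**LEMMA 4** Let $C$ be a class of nonempty members of an indexed family $R_0,R_1,\dots$. Let $\tau$ be a function such that, for all $i$ and all $R\in C$,
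$$R_i^{\le\tau(i)}\subseteq R\quad\text{implies}\quad R_i\subseteq R .$$
Then $C$ is inferable in principle, with guesses from this family. If $\tau$ is limiting recursive, then $C$ is inferable with such guesses.

*Proof* Let $\tau_s$ be a recursive approximation of $\tau$ if there is one, and let $\tau_s=\tau$ otherwise. Let $S_s$ be the set of the first $s$ examples. After reading them, guess the least $i\le s$ with
$$R_i^{\le\tau_s(i)}\subseteq S_s\subseteq R_i ,$$
or 0 if there is none.

The least index $i^*$ of the target $R$ passes this test for all large $s$. Let $i<i^*$. If $R\not\subseteq R_i$, the second inclusion fails for all large $s$. Otherwise $R_i\not\subseteq R$, so $R_i^{\le\tau(i)}\not\subseteq R$, and the first inclusion fails for all large $s$. Thus the guesses converge to $i^*$. □

### 2.3 The busy beaver function

Fix any acceptable numbering $\varphi_0,\varphi_1,\dots$ of the partial recursive functions, and a recursive pairing bijection with $\langle e,v\rangle<(\max\{e,v\}+1)^2$. We use the following variant of Radó's function [15].

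**DEFINITION** Let
$$\beta(m)=\max\bigl(\{m+1\}\cup\{\varphi_e(v)\mid e,v\le m,\ \varphi_e(v)\text{ is defined}\}\bigr),$$
$$b_0=0,\qquad b_{j+1}=\beta(b_j),\qquad \beta^*(m)=\max\{j\mid b_j\le m\}.$$

The function $\beta$ is nondecreasing. The sequence $b_j$ is strictly increasing, so $b_j\ge j$ and $\beta^*(b_j)=j$. The function $\beta^*$ is nondecreasing and unbounded. All three are limiting recursive.

**LEMMA 5** Let $\psi$ be partial recursive. For all sufficiently large $m$,

(a) $\psi(v)\le\beta(m)$ whenever $v\le m$ and $\psi(v)$ is defined, and

(b) $\beta(m)=\varphi_e(v)$ for some $e,v\le m$.

*Proof* Take $m$ at least as large as an index of $\psi$ and an index of the successor function. □

The next lemma says that a recursive overhead, paid at every iteration of $\beta$, costs only a constant number of additional iterations. This is what makes the threshold exact.

**LEMMA 6** Let $h$ be recursive with $h(y)\ge y$ for all $y$. Put $F(y)=\beta(h(y))$ and $g(y)=(h(y)+1)^2$. There is a number $y^*$ such that the iterates of $F$ satisfy
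$$F^k(y)\le b_{g(y)+k}\qquad\text{for all } y\ge y^* \text{ and } k\ge0 .$$

*Proof* Apply Lemma 5 to $\psi(\langle e,v\rangle)=g(\varphi_e(v))$. For large $m$ there are $e,v\le m$ with $\beta(m)=\varphi_e(v)$, and then
$$g(\beta(m))=\psi(\langle e,v\rangle)\le\beta((m+1)^2).$$
Taking $m=h(y)$, we obtain $y^*$ such that $g(F(y))\le\beta(g(y))$ for all $y\ge y^*$.

Since $F(y)>y$, this inequality applies to every iterate of such a $y$. Starting from $g(y)\le b_{g(y)}$ and using the monotonicity of $\beta$, we get $g(F^k(y))\le b_{g(y)+k}$ by induction on $k$. Finally $F^k(y)\le g(F^k(y))$. □

## 3. Inductive inference of EFS models without a constant bound

We count axioms in two ways. For the second, fix any nondecreasing recursive function $\lambda$ with $\lambda(v)\ge v$, and call each interval $[v,\lambda(v)]$ a *band*.

**DEFINITION** Let $\nu_\Gamma(m)=\#\Gamma^{\le m}$. Let $\mu_\Gamma(m)$ be the least number of bands that cover the lengths of the heads in $\Gamma^{\le m}$.

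Clearly $\mu_\Gamma\le\nu_\Gamma$. For $\lambda(v)=v$, the function $\mu_\Gamma$ counts distinct head lengths. For $\lambda(v)=2^v$, any number of axioms with head lengths between $v$ and $2^v$ count as one.

**DEFINITION** A set $G$ of EFS's is a *counting class* if $\Delta\in G$ whenever $\Gamma\in G$ and $\nu_\Delta(m)\le\nu_\Gamma(m)$ for all $m$.

So a counting class permits us to delete an axiom, or to replace it by any axiom whose head is at least as long. The EFS's with at most $n$ axioms form a counting class.

**DEFINITION** A function $t$ is a *modulus* for a set $G$ of EFS's if, for every $d\ge1$ and every $\Gamma\in G$, there is $m\le t(d)$ with
$$\nu_\Gamma(m)+d\le\beta^*(m).$$
A *weak modulus* is defined in the same way with $\mu_\Gamma$ in place of $\nu_\Gamma$.

Every modulus is a weak modulus.

### 3.1 Sufficiency of a modulus

**LEMMA 7** For every indexed family $I_0,I_1,\dots$ of subsets of $HB$ there is a recursive function $\delta\ge1$ with the following property. For all $i$, $m$ and $\Gamma$, if
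$$\mu_\Gamma(m)+\delta(i)\le\beta^*(m)\quad\text{and}\quad I_i^{\le m}\subseteq M(\Gamma),$$
then $I_i\subseteq M(\Gamma)$.

*Proof* Let $\psi(\langle i,j\rangle)$ be the least length of an atom in $I_i-M(\Gamma_j)$, undefined if there is none. By Lemma 2(c) this function is partial recursive, say $\psi=\varphi_{e_0}$. Put
$$h(y)=\bigl(\lambda(y)+h_0(\lambda(y))+e_0+1\bigr)^2,$$
and take $F$, $g$ and $y^*$ from Lemma 6. Then $F(y)>\lambda(y)\ge y$. If $i\le y$ and $j\le h_0(\lambda(y))$, both $e_0$ and $\langle i,j\rangle$ are at most $h(y)$. For such $i$ and $j$ we therefore have
$$\psi(\langle i,j\rangle)\le F(y)\quad\text{whenever the left side is defined.}\tag{1}$$

Given $i$, let $y_0=\max\{i,y^*\}$, $y_{l+1}=F(y_l)$ and $\delta(i)=g(y_0)+1$. Suppose $m$ and $\Gamma$ satisfy the hypotheses, and put $k=\mu_\Gamma(m)+1$. By Lemma 6,
$$y_k\le b_{g(y_0)+k}=b_{\mu_\Gamma(m)+\delta(i)}\le b_{\beta^*(m)}\le m .$$

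Consider the $k$ intervals $V_l=(\lambda(y_l),\,y_{l+1}]$ for $0\le l<k$. They all lie in $[0,m]$. If a band $[v,\lambda(v)]$ meets $V_l$, then $v\le y_{l+1}$, so $\lambda(v)\le\lambda(y_{l+1})$ and the band meets no later interval. Thus each band meets at most one of the intervals. The head lengths in $\Gamma^{\le m}$ are covered by $k-1$ bands, so some $V_l$ contains no head length of $\Gamma$. For this $l$, Lemma 2(d) gives $j\le h_0(\lambda(y_l))$ with
$$M(\Gamma^{\le y_{l+1}})=M(\Gamma^{\le\lambda(y_l)})=M(\Gamma_j).$$

Assume $I_i\not\subseteq M(\Gamma_j)$. Since $i\le y_l$, (1) yields an atom $A\in I_i-M(\Gamma_j)$ with $|A|\le y_{l+1}\le m$. By hypothesis $A\in M(\Gamma)$. Then Lemma 2(b) gives $A\in M(\Gamma^{\le y_{l+1}})=M(\Gamma_j)$, a contradiction. Hence $I_i\subseteq M(\Gamma_j)\subseteq M(\Gamma)$. □

**THEOREM 8** Let $G$ be any set of length-bounded EFS's with a weak modulus $t$. Then $M(G)$ is inferable in principle. If $t$ is limiting recursive, then $M(G)$ is inferable from positive data, and the guesses can be taken from any nonempty recursively enumerable set $E\supseteq G$ of EFS's.

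*Proof* Let $I_0,I_1,\dots$ be the models of an effective enumeration of $E$, where $E$ may be the set of all EFS's. Take $\delta$ from Lemma 7, and put $\tau(i)=t(\delta(i))$.

Let $\Gamma\in G$ and $I_i^{\le\tau(i)}\subseteq M(\Gamma)$. There is $m\le\tau(i)$ with $\mu_\Gamma(m)+\delta(i)\le\beta^*(m)$, so $I_i\subseteq M(\Gamma)$ by Lemma 7. If $t$ is limiting recursive, so is $\tau$. Lemma 4 completes the proof. □

### 3.2 Necessity of a modulus

We construct EFS's in which each additional axiom extends the model over one more iteration of $\beta$. Only the symbols $a$ and $p$ and one variable are used.

A *counter machine* has counters $1,\dots,\kappa$, where $\kappa\ge2$, and labels $1,\dots,q$. It halts at label $q$. Every other label $s$ carries an instruction of one of two kinds.

- *Increment:* add 1 to counter $i$ and go to $s'$.
- *Test:* if counter $i$ is positive, subtract 1 from it and go to $s'$; otherwise go to $s''$.

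A *configuration* is a pair $(s,c)$ of a label and a vector of counter values. On input $z$ the machine starts in $(1,(z,0,\dots,0))$, and $T(z)\le\infty$ denotes the number of steps it performs. Every partial recursive function is computed by such a machine, with its value left in counter 2 [12]. That value is at most $T(z)$.

**LEMMA 9** There are a counter machine, a number $j_0$, and a limiting recursive sequence $(z_j)_{j\ge j_0}$ such that $T(0)=\infty$ and
$$b_j<z_j<z_{j+1}\le T(z_j)<\infty\qquad\text{for all } j\ge j_0 .$$

*Proof* Let the machine compute the function $\psi(2^m3^e5^v)=30^{\varphi_e(v)}$, which is undefined on numbers not of this form. In particular $T(0)=\infty$.

By Lemma 5 there is $j_0$ such that, for $j\ge j_0$, we have $30^{b_j}\le b_{j+1}$, and $b_{j+1}=\varphi_e(v)$ for some $e,v\le b_j$. Find such a pair with the halting oracle, and put $z_j=2^{b_j}3^e5^v$. Then
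$$b_j<z_j\le30^{b_j}\le b_{j+1}<z_{j+1}\le30^{b_{j+1}}=\psi(z_j)\le T(z_j)<\infty .\qquad\square$$

Fix this machine. We code its counters by prime powers, following Minsky [12] and Conway [5]. An additional factor, used up at each step, keeps the clauses length-bounded.

Let $\rho_1=2,\rho_2,\dots,\rho_\kappa$ be the first $\kappa$ primes. Put
$$P=\rho_1\cdots\rho_\kappa,\qquad W=P+1,\qquad Q=q+2,\qquad \hat c=\rho_1^{c_1}\cdots\rho_\kappa^{c_\kappa}.$$
Since $W$ is prime to $P$, the number $W^n\hat c$ determines $n$ and $c$.

Let $\ell$ be a parameter. For $0\le s<Q$ and numbers $\alpha,\gamma$ not both zero, write
$$A_s(\alpha x+\gamma)\quad\text{for the atom}\quad p\bigl(a^{\ell+s}(x^\alpha a^\gamma)^Q\bigr).$$
Its length is $\ell+s+Q(\alpha+\gamma)$. Substituting $a^v$ for $x$ gives the ground atom $A_s(\alpha v+\gamma)$. Distinct pairs $(s,v)$ give distinct ground atoms $A_s(v)$. By Lemma 1, the clause $A_s(\alpha x+\gamma)\leftarrow A_{s'}(\alpha'x+\gamma')$ is length-bounded if
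$$\alpha\ge\alpha'\quad\text{and}\quad\alpha+\gamma>\alpha'+\gamma'.\tag{2}$$

Let $U_\ell$ consist of the following axioms.

- (U1) $A_{q+1}(1)\leftarrow$.
- (U2) $A_{q+1}(\rho_ix)\leftarrow A_{q+1}(x)$, for $1\le i\le\kappa$.
- (U3) $A_s(Wx)\leftarrow A_{q+1}(x)$, for $1\le s<q$.
- (U4) $A_s(Wx)\leftarrow A_{s'}(\rho_ix)$, if $s$ carries an increment of counter $i$.
- (U5) $A_s(W\rho_ix)\leftarrow A_{s'}(x)$, if $s$ carries a test of counter $i$.
- (U6) $A_s(W\rho_ix+Wv)\leftarrow A_{s''}(\rho_ix+v)$, if $s$ carries a test of counter $i$ and $1\le v<\rho_i$.

The clauses (U2)–(U6) satisfy (2). The number $u=\#U_\ell$ does not depend on $\ell$. For $z\ge1$ and $0\le y\le z$, define one more clause
$$C(z,y):\qquad A_0(W^zPx+W^z)\leftarrow A_1(2^yPx+2^y).$$
It also satisfies (2), because $W^z>2^y$. Its head is longer than $z$.

**LEMMA 10**

(a) $M(U_\ell)$ consists of all atoms $A_{q+1}(\hat c)$, together with those atoms $A_s(W^n\hat c)$, where $1\le s\le q$ and $n\ge1$, for which the machine performs at least $n$ steps from $(s,c)$.

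(b) If finitely many clauses $C(z,y)$ are added to $U_\ell$, the model grows by exactly the atoms $A_0(W^n)$ such that $z<n\le z+T(y)$ for one of these clauses.

*Proof* (a) Let $I$ be the set described. We first check that $I$ is closed under the axioms. Every body contains $x$, so only substitutions of words in $a^+$ matter. Closure under (U1)–(U3) is clear, since at least one step is performed from any label $s<q$.

Consider a ground instance of (U4), (U5) or (U6) whose body is $A_r(W^n\hat e)\in I$.

- In (U4), $\rho_i$ divides $W^n\hat e$, so $e_i>0$. Let $c$ be $e$ with $e_i$ decreased by 1.
- In (U5), let $c$ be $e$ with $e_i$ increased by 1.
- In (U6), $\rho_i$ does not divide $W^n\hat e$, so $e_i=0$. Let $c=e$.

In each case the head is $A_s(W^{n+1}\hat c)$, and the machine moves from $(s,c)$ to $(r,e)$. So the head belongs to $I$. Hence $M(U_\ell)\subseteq I$.

Conversely, (U1)–(U3) produce all atoms $A_{q+1}(\hat c)$ and all the required atoms with $n=1$. If the machine moves from $(s,c)$ to $(r,e)$ and $n\ge1$, then
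$$A_s(W^{n+1}\hat c)\leftarrow A_r(W^n\hat e)$$
is an instance of (U4), (U5) or (U6). In the last case the word substituted for $x$ is nonempty because $W^n\hat e>\rho_i$. Induction on $n$ gives $I\subseteq M(U_\ell)$.

(b) No instance of a body has the form $A_0(v)$, as comparison of lengths modulo $Q$ shows. So the new atoms are the heads of those instances of the added clauses whose bodies lie in $I$.

Such a body is $A_1(2^y(Pv+1))$ with $v\ge1$. Since $Pv+1$ is prime to $P$, the equation $2^y(Pv+1)=W^n\hat c$ forces $\hat c=2^y$ and $Pv+1=W^n$. Conversely, every $W^n$ with $n\ge1$ has the form $Pv+1$ with $v\ge1$. By (a), the body lies in $I$ exactly when $Pv+1=W^n$ with $1\le n\le T(y)$. The head is then $A_0(W^{z+n})$. □

For $k\ge J\ge j_0$, take $\ell=b_J$ and define
$$\Delta_J=U_\ell\cup\{C(z_J,0)\},\qquad \Delta_{J,k}=U_\ell\cup\{C(z_j,z_j)\mid J\le j\le k\}.$$
These EFS's have $u+1$ and $u+k-J+1$ axioms respectively, and all their heads are longer than $b_J$. Their models are nonempty. They can be computed from $J$ and $k$ with the halting oracle.

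**LEMMA 11** For $k\ge J\ge j_0$,

(a) $M(\Delta_J)^{\le b_{k+1}}\subseteq M(\Delta_{J,k})\subsetneq M(\Delta_J)$, and

(b) $\nu_{\Delta_{J,k}}(m)\le\max\{0,\ \beta^*(m)-J+u+1\}$ for all $m$.

*Proof* (a) By Lemma 10, each of the two models consists of $M(U_\ell)$ and certain atoms $A_0(W^n)$. For $\Delta_J$ the exponents are all $n>z_J$, since $T(0)=\infty$. For $\Delta_{J,k}$ they form the union of the intervals $(z_j,\,z_j+T(z_j)]$ with $J\le j\le k$.

By Lemma 9 this union is a finite set of numbers greater than $z_J$, and it includes $(z_J,z_{k+1}]$. An atom $A_0(W^n)$ of length at most $b_{k+1}$ has $n\le b_{k+1}<z_{k+1}$. Both inclusions follow.

(b) For $m<b_J$ the count is 0. Let $m\ge b_J$. The head of $C(z_j,z_j)$ is longer than $b_j$, so this clause is counted only if $J\le j\le\beta^*(m)$. The count is therefore at most $u+\beta^*(m)-J+1$. □

**THEOREM 12** Let $G$ be a counting class of length-bounded EFS's. Then $M(G)$ is inferable from positive data if and only if $G$ has a limiting recursive modulus. It is inferable in principle if and only if $G$ has a modulus.

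*Proof* Sufficiency follows from Theorem 8. For necessity, let $IM$ identify every member of $M(G)$.

*Case 1.* Every member of $G$ has at most $u$ axioms. Then $t(d)=b_{u+d}$ is a limiting recursive modulus.

*Case 2.* Some $\Gamma'\in G$ has more than $u$ axioms. Let $m_0$ be the greatest head length in $\Gamma'$. Given $d\ge1$, put
$$J=\max\{j_0,\ m_0,\ d+u+1\}.$$
The EFS $\Delta_J$ has $u+1$ axioms, all with heads longer than $b_J\ge m_0$. Hence $\nu_{\Delta_J}\le\nu_{\Gamma'}$, and $\Delta_J\in G$.

By Lemma 3 there is a locking sequence for $M(\Delta_J)$. Let $\sigma$ be the first one in a fixed effective ordering. Let $k\ge J$ be least such that no atom of $\sigma$ is longer than $b_{k+1}$. By Lemma 11(a), $M(\Delta_{J,k})$ is a proper subset of $M(\Delta_J)$ that contains the elements of $\sigma$. So $IM$ does not identify it, and $\Delta_{J,k}\notin G$. Define $t(d)$ to be the greatest head length in $\Delta_{J,k}$.

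Let $\Gamma\in G$. Since $G$ is a counting class and $\Delta_{J,k}\notin G$, there is $m$ with $\nu_\Gamma(m)<\nu_{\Delta_{J,k}}(m)$. The right side is constant from $t(d)$ on and the left side is nondecreasing, so we may take $m\le t(d)$. By Lemma 11(b),
$$0\le\nu_\Gamma(m)<\max\{0,\ \beta^*(m)-d\}.$$
Hence $\nu_\Gamma(m)+d\le\beta^*(m)$, and $t$ is a modulus.

If $IM$ is recursive, then failing to be a locking sequence for $M(\Delta_J)$ is a recursively enumerable property of $\sigma$, uniformly in the EFS $\Delta_J$. So $\Delta_J$, $\sigma$, $k$ and $t(d)$ can be computed in turn from $d$ with the halting oracle. □

## 4. Inductive inference of EFS languages without a constant bound

A presentation of a language reveals the atoms of one predicate only. This does not change the threshold, because Lemma 7 does not require the sets $I_i$ to be models.

**THEOREM 13** Theorem 8 holds with $L(G)$ in place of $M(G)$. Moreover, for a counting class $G$ of length-bounded EFS's the following are equivalent.

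1. $L(G)$ is inferable from positive data.
2. $M(G)$ is inferable from positive data.
3. $G$ has a limiting recursive modulus.

The same equivalence holds for inferability in principle and arbitrary moduli.

*Proof* Let $t$ be a weak modulus for a set $G$, and let $E\supseteq G$ be as in Theorem 8. Let $L_0,L_1,\dots$ be the indexed family of languages of the members of $E$. For each unary $p'\in\Pi$, apply Lemma 7 to the sets $I_i=\{p'(w)\mid w\in L_i\}$. Let $\delta$ be the maximum of the finitely many functions obtained. Since $|p'(w)|=|w|$, for every $\Gamma\in G$ we have
$$L_i^{\le t(\delta(i))}\subseteq L(\Gamma,p')\quad\text{implies}\quad L_i\subseteq L(\Gamma,p').$$
Lemma 4 gives the first assertion. In particular condition 3 implies condition 1.

The EFS's $\Delta_J$ and $\Delta_{J,k}$ use no predicate symbol but $p$. So $w\mapsto p(w)$ maps their languages onto their models and preserves lengths, and Lemma 11(a) holds for their languages. The necessity proof of Theorem 12, read with $L(\cdot,p)$ for $M(\cdot)$, shows that condition 1 implies condition 3. Conditions 2 and 3 are equivalent by Theorem 12. Each argument also covers inferability in principle. □

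**REMARK** Conditions 1 and 3 remain equivalent if $\Pi$ is an effective supply of infinitely many symbols of each arity. Necessity is unchanged. For sufficiency we repeat the proof of Lemma 7 with languages in place of models, $\nu$ in place of $\mu$, and $\lambda(v)=v$. Two changes are needed.

First, we require $h_0(y)$ to bound indices only for the languages of EFS's with at most $y$ axioms, all with heads of length at most $y$. Such a recursive bound exists. Indeed, discard the axioms whose bodies use a predicate symbol heading no axiom. At most $y$ predicate symbols remain, each of arity at most $y$, and they can be renamed.

Second, choose the least $l<k$ with $\nu_\Gamma(y_{l+1})\le l$. It exists because $l=k-1$ qualifies. Minimality gives $\nu_\Gamma(y_l)\ge l$. So $\Gamma^{\le y_l}=\Gamma^{\le y_{l+1}}$, this EFS has $l\le y_l$ axioms, and the proof ends as before.

## 5. Admissible bounds on the number of axioms

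We return to finite $\Pi$ and apply the characterization.

**DEFINITION** For a nondecreasing function $f$, let
$$G(f)=\{\Gamma\mid\nu_\Gamma(m)\le f(m)\text{ for all }m\},\qquad G^+(f)=\{\Gamma\mid\mu_\Gamma(m)\le f(m)\text{ for all }m\}.$$

The set $G(f)$ is a counting class, and $G(f)\subseteq G^+(f)$. If $f$ is the constant $n$, then $M(G(f))$ and $L(G(f))$ are the classes $M^n$ and $L^n$ of [17].

**THEOREM 14** Let $f$ be nondecreasing, and let $C$ be any of $M(G(f))$, $L(G(f))$, $M(G^+(f))$ and $L(G^+(f))$.

(a) $C$ is inferable in principle if and only if $\beta^*-f$ is unbounded above.

(b) $C$ is inferable from positive data if and only if there is a limiting recursive $t$ such that
$$\text{for every } d\ge1 \text{ there is } m\le t(d) \text{ with } f(m)+d\le\beta^*(m).\tag{3}$$

(c) If $f$ is limiting recursive, then $C$ is inferable from positive data if and only if $\beta^*-f$ is unbounded above.

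(d) If $f$ is recursive, then $C$ is inferable from positive data if and only if $f$ is bounded.

(e) If $f$ is unbounded, then $C$ has infinite elasticity.

*Proof* A function $t$ satisfying (3) is a weak modulus for $G^+(f)$ and for $G(f)$. Conversely, let $t$ be a modulus for $G(f)$, and suppose (3) fails at $d$. Consider
$$\Gamma=\{\,p(a^{b_j})\leftarrow\ \mid\ d\le j\le\beta^*(t(d))\,\}.$$
For $m\le t(d)$ we have $\nu_\Gamma(m)=\max\{0,\beta^*(m)-d+1\}\le f(m)$, and $\nu_\Gamma$ is constant from $t(d)$ on. So $\Gamma\in G(f)$. But $\nu_\Gamma(m)+d>\beta^*(m)$ for all $m\le t(d)$, a contradiction. Hence every modulus for $G(f)$ satisfies (3).

Some $t$ satisfies (3) exactly when $\beta^*-f$ is unbounded above. Since subclasses of an inferable class are inferable, (a) and (b) follow from Theorems 8, 12 and 13.

For (c), if $\beta^*-f$ is unbounded above, let $t(d)$ be the least $m$ with $f(m)+d\le\beta^*(m)$. It can be found with the halting oracle, so (b) applies. The converse follows from (a).

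For (d), the case of bounded $f$ is covered by (c). If $f$ is unbounded, then $r(v)=\min\{m\mid f(m)>v\}$ is recursive. By Lemma 5, $r(b_j)\le b_{j+1}$ for large $j$, so $f(b_{j+1})>b_j\ge j$. Thus $f(m)\ge f(b_{\beta^*(m)})\ge\beta^*(m)$ for large $m$, and $C$ is not inferable by (a).

For (e), choose $0<m_0<m_1<\cdots$ with $f(m_i)>i$. The EFS's $\{p(a^{m_i})\leftarrow\ \mid i<k\}$, for $k\ge1$, belong to $G(f)$ and witness infinite elasticity. □

By (c), the bounds $n+\lfloor\beta^*/2\rfloor$ and $n+\beta^*-\lfloor\log_2(\beta^*+1)\rfloor$ are admissible for every $n$. By (e), they give classes that properly include $M^n$ and $L^n$. By (a), none of the bounds $f_d=\max\{0,\beta^*-d\}$ is admissible. These last bounds are the only obstacles to inference in principle.

**COROLLARY 15** For a counting class $G$, each of $M(G)$ and $L(G)$ is inferable in principle if and only if $G$ includes none of the classes $G(f_d)$.

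*Proof* Necessity follows from Theorem 14(a). Suppose $G$ has no modulus. Then there is $d$ such that, for every number $v$, some $\Gamma\in G$ satisfies $\nu_\Gamma(m)\ge f_d(m)$ for all $m\le v$. Given $\Delta\in G(f_d)$, let $v$ bound its head lengths. The corresponding $\Gamma$ satisfies $\nu_\Delta\le\nu_\Gamma$, so $\Delta\in G$. Theorem 13 completes the proof. □

Although no unbounded recursive bound is admissible, the restriction on EFS's can be made decidable. Define $\beta_k$ as $\beta$, but using only computations that halt within $k$ steps. Define $\beta_k^*$ from $\beta_k$ as $\beta^*$ was defined from $\beta$. Then $\beta_k^*(m)$ is recursive in $k$ and $m$, nondecreasing in $m$, and nonincreasing in $k$, with limit $\beta^*(m)$. Let
$$D_n=\{\Gamma\mid\nu_\Gamma(m)\le n+\lfloor\beta^*_{\#\Gamma}(m)/2\rfloor\text{ for all }m\}.$$

**THEOREM 16** For every $n$, the set $D_n$ is a decidable counting class containing all length-bounded EFS's with at most $n$ axioms. The classes $M(D_n)$ and $L(D_n)$ have infinite elasticity, and are inferable from positive data with guesses from $D_n$.

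*Proof* The defining inequality need be checked only up to the greatest head length, so $D_n$ is decidable. If $\nu_\Delta\le\nu_\Gamma$, then $\#\Delta\le\#\Gamma$ and $\beta^*_{\#\Delta}\ge\beta^*_{\#\Gamma}$. So $D_n$ is a counting class. It includes $G(n+\lfloor\beta^*/2\rfloor)$. This gives the containment claimed and, by Theorem 14(e), infinite elasticity.

Given $d\ge1$, put $m=b_{2(n+d)}$. With the halting oracle, find $k_0$ such that $\beta^*_{k_0}(m)=2(n+d)$. Let $\Gamma\in D_n$.

- If $\#\Gamma\ge k_0$, then $\nu_\Gamma(m)+d\le2(n+d)=\beta^*(m)$.
- If $\#\Gamma<k_0$, then $\nu_\Gamma(b_{k_0+d})+d\le k_0+d=\beta^*(b_{k_0+d})$.

So $t(d)=b_{2(n+d)+k_0}$ is a limiting recursive modulus. Apply Theorems 8 and 13 with $E=D_n$. □

## 6. Discussion

For restrictions that only count axioms by the lengths of their heads, Theorem 13 settles which classes of length-bounded EFS's are inferable from positive data. The answer is the same for models and for languages, and for every alphabet. Restrictions on the form of the axioms, such as that of [19], are outside this characterization.

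Our lemmas also measure the examples needed for Shinohara's own classes. By Lemma 7, for each length-bounded EFS language $L$ there is a constant $d$ such that, for all $n$, every member of $L^n$ that includes $L^{\le b_{n+d}}$ includes $L$. Conversely, take $J=\max\{j_0,u\}$ and $L=L(\Delta_J,p)$. For every $n>u$, Lemma 11 with $k=n-u+J-1$ gives a proper subset of $L$ in $L^n$ that includes $L^{\le b_n}$. In the worst case, therefore, $n$ axioms require examples whose length is $n+O(1)$ iterations of the busy beaver function.

Lemma 7 and Theorem 8 use no property of EFS's beyond Lemma 2. They therefore hold for Prolog programs over a finite signature in which all variables of a clause occur in its head, and no instance of a body atom is longer than the corresponding instance of the head. They also hold for context-sensitive grammars over fixed alphabets of terminals and nonterminals, with the right side of a production in the role of the head. We have not proved that $\beta^*$ is the exact threshold for these other systems.
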